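# An exact geometric condition for the converse of the nonlinear Trotter–Kato theorem on convex domains

Claude

*Autonomous unpublished manuscript*

Brezis [4, Theorem 11] proved that, for maximal monotone operators in a Hilbert space, convergence of the semigroups, of the resolvents and of the infinitesimal generators are equivalent. This paper determines the Banach spaces $X$ in which the equivalence between semigroups and resolvents survives. The operators are accretive and satisfy the range condition, and the domain of the limit operator has convex closure. In this class the equivalence holds **if and only if** every $h\in X$ satisfies

$$
\limsup_{t\downarrow0}\ \frac1t\Big(\sup_{\|y\|=1}\min\{\|y+th\|,\|y-th\|\}-1\Big)\le0. \tag{P}
$$

The best earlier result known to me, due to Reich [13], assumes that $X$ is reflexive and has a uniformly Gâteaux differentiable norm. Neither assumption is necessary.

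§I gives the best constant, over all Banach spaces, in Brezis's estimate of the resolvent by the semigroup. This answers a question left open in [4].

§II discusses (P) and uses it to recover the resolvent from the semigroup.

§III contains the convergence theorem and the necessity of (P). It also shows that, for $m$-accretive operators, the equivalence between semigroups and infinitesimal generators holds in every uniformly convex space, although the equivalence with resolvents does not.

## §I. The best constant in the comparison of resolvent and semigroup

Let $X$ be a real Banach space. Call a nonempty accretive operator $A\subset X\times X$ *admissible* if it satisfies the range condition

$$C:=\overline{D(A)}\subset R(I+\lambda A)\qquad\text{for all }\lambda>0.$$

Every $m$-accretive operator is admissible. Write $J_\lambda=(I+\lambda A)^{-1}$ and $J_0=I$, and let $S(t)$ be the semigroup generated by $-A$. Both $J_\lambda$ and $S(t)$ are contractions (that is, $1$-Lipschitz maps) of $C$.

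Two classical facts will be used. The first is due to Crandall and Liggett [6]: if $[u,a]\in A$, then $\lambda\mapsto J_\lambda u$ and $t\mapsto S(t)u$ are $\|a\|$-Lipschitz on $[0,\infty)$, and

$$
\|S(t)u-J_{t/k}^ku\|\le 2t\|a\|/\sqrt k. \tag{1}
$$

By density, both curves are continuous for every $u\in C$. The second is Bénilan's inequality [3], in finite difference form: for $[v,a]\in A$, $z\in C$ and $t,\varepsilon>0$,

$$
\|S(t)z-v\|-\|z-v\|\le\frac1\varepsilon\int_0^t\big(\|v+\varepsilon a-S(s)z\|-\|v-S(s)z\|\big)\,ds. \tag{2}
$$

**Theorem 1.** *Let $A$ be admissible, $x\in C$ and $t,\lambda>0$. Then*

$$
\|x-J_\lambda x\|\le\frac{4}{2t-\lambda(1-e^{-2t/\lambda})}\int_0^t\|x-S(s)x\|\,ds. \tag{3}
$$

*For each $t$ and $\lambda$, no smaller constant is valid for all Lipschitz $m$-accretive operators on finite dimensional spaces.*

**Remark.** For $\lambda=t$ the constant is $\kappa/t$, where $\kappa=4/(1+e^{-2})=3.523\ldots$ The values in [4, Theorems 7 and 9] are $2$ in Hilbert spaces and $4$ in Banach spaces, the latter credited to Konishi. Brezis left open whether $2$ holds in every Banach space. Theorem 1 shows that it does not. The upper bound comes from integrating inequality (29) of [4].

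**Proof.** Put $v=J_\lambda x$, $r=\|x-v\|$ and $F(t)=\int_0^t\|x-S(s)x\|\,ds$. Apply (2) with $z=x$, $a=(x-v)/\lambda$ and $\varepsilon=\lambda$. Since $\|v-S(s)x\|\ge r-F'(s)$, we obtain $\lambda F'(t)+2F(t)\ge rt$ for all $t>0$. Multiplying by $e^{2t/\lambda}$ and integrating gives (3).

For optimality, rescale so that $\lambda=1$. Take an integer $N>t$ and set

$$
\tau=\frac tN,\qquad q=\frac{1-\tau}{1+\tau},\qquad \rho_i=\frac{1+\tau}2(1-q^i).
$$

Thus $\rho_0=0$ and $\rho_{i+1}=\tau+q\rho_i$. In $\mathbb R^{N+1}$ with the maximum norm define

$$
\gamma(\rho)=\big(|\rho-\rho_k|-\rho_k\big)_{0\le k\le N},\qquad p_i=\gamma(\rho_i),\qquad v=(q^k)_{0\le k\le N}.
$$

The map $\gamma$ is an isometry on $[0,\infty)$, with $\gamma(0)=0$ and $\gamma(1+\tau)=(1+\tau)v$. For $i\le N$, the $i$-th coordinate gives

$$\|v-p_i\|\ge q^i+\rho_i=1+\tau-\rho_{i+1}>0.$$

Also $|\rho_{i+1}-\rho_{j+1}|\le\|p_i-p_j\|$. Hence the function given by $\ell(p_i)=\rho_{i+1}$ for $0\le i\le N$ and $\ell(v)=1+\tau$ is $1$-Lipschitz. Extend it to a nonnegative $1$-Lipschitz function on $\mathbb R^{N+1}$.

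Then $T=\gamma\circ\ell$ is a contraction, so $A=(I-T)/\tau$ is Lipschitz and $m$-accretive. Since $Av=-v$, we have $J_10=v$, a vector of norm $1$. On the other hand, $T^i0=p_i$ for $i\le N$. The nonlinear Chernoff estimate $\|S(i\tau)z-T^iz\|\le\sqrt i\,\|z-Tz\|$ (see [12]) gives

$$\|S(i\tau)0-p_i\|\le\sqrt{t\tau}\qquad(0\le i\le N).$$

The orbit of $0$ is $1$-Lipschitz because $\|A0\|=1$. Therefore, as $N\to\infty$, $\|S(s)0\|$ tends to $(1-e^{-2s})/2$ uniformly on $[0,t]$. The integral of this limit is $(2t-1+e^{-2t})/4$. ∎

## §II. Regular directions and recovery of the resolvent

### II.1. Property (P)

Call $h\in X$ *regular* if it satisfies (P), and say that $X$ has *property* (P) if every vector is regular. Scalar multiples of regular vectors are regular. A vector $h$ fails to be regular exactly when there are $c>0$, $t_n\downarrow0$ and unit vectors $y_n$ such that

$$
\|y_n+t_nh\|\ge1+ct_n\quad\text{and}\quad\|y_n-t_nh\|\ge1+ct_n. \tag{4}
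$$

**Remarks.**

1) The norm is uniformly Gâteaux differentiable when, for each $h$,
$$\sup_{\|y\|=1}\big(\|y+th\|+\|y-th\|-2\big)=o(t).$$
This implies property (P), since a minimum is at most a mean.

2) If a linear subspace $Y$ consists of regular vectors, then the norm of $Y$ is Gâteaux differentiable away from $0$. Otherwise some unit vector $e\in Y$ has two distinct norming functionals $f_1,f_2\in Y^*$. They are linearly independent, so some $h\in Y$ satisfies $f_1(h)=1$ and $f_2(h)=-1$. Then $\|e\pm th\|\ge1+t$, a contradiction. In finite dimensions, property (P) is therefore the same as smoothness.

3) Property (P) implies neither reflexivity nor uniform Gâteaux differentiability, and it does not imply the latter even in reflexive spaces. We use the classical device, going back to Klee, of adding a compact ellipsoid to a ball.

Let $Z$ be either $c_0$, or $\ell^2$ with the norm $\max\{|x_1|,(\sum_{k\ge2}x_k^2)^{1/2}\}$. Let $K$ be the diagonal operator $Ke_k=e_k/k$. Let $X$ be $Z$ renormed with unit ball $B_Z+K(B_{\ell^2})$. The dual norm is
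$$\|f\|=\|f\|_{Z^*}+|Kf|_2.$$

Suppose that (4) holds in $X$, and take unit functionals $f_n^\pm$ norming $y_n\pm t_nh$. Then $\pm f_n^\pm(h)\ge c$ and $f_n^\pm(y_n)\to1$, so $\|f_n^++f_n^-\|\to2$. Along a subsequence, $f_n^\pm\to f^\pm$ weak\*, and hence $Kf_n^\pm\to Kf^\pm$ in norm. The defect in the triangle inequality tends to zero for each summand of the dual norm. Thus
$$|Kf^++Kf^-|_2=|Kf^+|_2+|Kf^-|_2.$$
Since $K$ is injective, one of $f^+,f^-$ is a nonnegative multiple of the other. This contradicts $\pm f^\pm(h)\ge c$, so $X$ has property (P).

Now let $w_n=2e_1+e_n=(e_1+e_n)+Ke_1$ for $n\ge2$. The functionals $e_1^*/2$ and $\frac n{n+1}e_n^*$ have norm one. Hence $\|w_n\|=1$ and
$$\|w_n+te_1\|+\|w_n-te_1\|-2\ge\frac t2-\frac1{n+1}.$$
So the norm is not uniformly Gâteaux differentiable.

### II.2. Recovering $J_\lambda$ from $S(t)$

The hypothesis on an admissible operator $A$ will be

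$$
C\text{ is convex, and every element of }C-C\text{ is regular.} \tag{5}
$$

If $C$ is convex, $x\in C$ and $\lambda,t>0$, the strict contraction $z\mapsto(tx+\lambda S(t)z)/(t+\lambda)$ has a unique fixed point $z_{\lambda,t}\in C$. It is characterized by

$$
S(t)z_{\lambda,t}=z_{\lambda,t}+\frac t\lambda(z_{\lambda,t}-x). \tag{6}
$$

**Theorem 2.** *Let $A$ be admissible and satisfy (5). For every $x\in C$ and $\lambda>0$,*

$$
z_{\lambda,t}=\Big(I+\frac\lambda t\big(I-S(t)\big)\Big)^{-1}x\longrightarrow J_\lambda x\qquad\text{as }t\downarrow0.
$$

**Remark.** These approximations come from the Hilbert space work of Kōmura and Kato; see [4, Theorem 8]. Baillon [1] treated uniformly smooth spaces, and Reich [14] reflexive spaces with a uniformly Gâteaux differentiable norm. In general spaces the limit need not exist [7]. Generalized limits of distance functions, used below, are a standard tool in Reich's work. Weak compactness is usually needed to minimize them; here a connectedness argument takes its place.

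For a continuous convex function $g$ on $X$ and $\eta>0$, write

$$
D_\eta g(z;h)=\frac{g(z+\eta h)-g(z)}\eta,\qquad g'(z;h)=\lim_{\eta\downarrow0}D_\eta g(z;h)=\inf_{\eta>0}D_\eta g(z;h).
$$

The function $g'$ is jointly upper semicontinuous, and convexity gives

$$
D_\theta g(z;h)\ge-D_\eta g(z;-h)\qquad(\theta,\eta>0). \tag{7}
$$

A *type* of a bounded sequence $(y_n)$ is a function $g(z)=\lim_{\mathcal U}\|y_n-z\|$, where $\mathcal U$ is a free ultrafilter on $\mathbb N$. It is convex and $1$-Lipschitz, and $\|z-z'\|\le g(z)+g(z')$. If every type of $(y_n)$ vanishes at $p$, then $y_n\to p$.

Theorems 2 and 3 both rest on the next lemma.

**Lemma 1.** *Let $A$ be admissible and satisfy (5). Let $x\in C$ and $\lambda>0$, and let $g$ be a type of a bounded sequence in $X$. Suppose that*

$$
g(q)\le\frac\lambda\mu\,g'(q;x-q)+g'(q;q-x)\qquad\text{whenever }\mu>0,\ q=J_\mu x. \tag{8}
$$

*Then $g(J_\lambda x)=0$.*

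**Proof of Lemma 1.** We first show that, if $h$ is regular and $r=g(z)>0$, then

$$
\min\{g'(z;h),\,g'(z;-h)\}\le0. \tag{9}
$$

Suppose both derivatives are at least $c>0$. The unit vectors $e_n=(z-y_n)/\|z-y_n\|$ are defined for $\mathcal U$-almost all $n$, and
$$\lim_{\mathcal U}\|e_n\pm th\|=g(z\pm rth)/r\ge1+ct\qquad\text{for all }t>0.$$
This contradicts (P) and proves (9).

Let $m=\inf_Cg$, and suppose that $m>0$. The functions
$$\alpha(\mu)=g'(J_\mu x;x-J_\mu x),\qquad\beta(\mu)=g'(J_\mu x;J_\mu x-x)$$
are upper semicontinuous. Hence the sets
$$F_1=\{\mu>0:\lambda\alpha(\mu)\ge\mu m\},\qquad F_2=\{\mu>0:\beta(\mu)\ge m\}$$
are closed in $(0,\infty)$. By (9), for each $\mu$ at least one of $\alpha(\mu),\beta(\mu)$ is nonpositive. So $F_1$ and $F_2$ are disjoint, and by (8) they cover $(0,\infty)$.

Small $\mu$ do not belong to $F_2$, because $\beta(\mu)\le\|x-J_\mu x\|\to0$ as $\mu\downarrow0$. Large $\mu$ do not belong to $F_1$, because $\alpha(\mu)\le g(x)-g(J_\mu x)\le g(x)$. Thus both sets are nonempty, which contradicts the connectedness of $(0,\infty)$.

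Therefore $m=0$. A minimizing sequence in $C$ is Cauchy, and its limit $y\in C$ satisfies $g(y)=0$. It follows that $g=\|\cdot-y\|$.

Since $C$ is convex, $Y=\bigcup_{s\ge0}s(C-C)$ is a linear subspace, and it consists of regular vectors. Put $p=J_\lambda x$. If $p\ne y$, Remark 2 of II.1 shows that the norm is differentiable at $p-y\in Y$ in the direction $x-p\in Y$. The right side of (8) then vanishes for $\mu=\lambda$, while the left side is positive. Hence $p=y$. ∎

**Proof of Theorem 2.** Write $z_t=z_{\lambda,t}$ and $g_t(u)=\|z_t-u\|$. Fix $[v,a]\in A$. By (6),
$$\Big(1+\frac t\lambda\Big)\|z_t-v\|-\frac t\lambda\|x-v\|\le\|S(t)z_t-v\|\le\|z_t-v\|+t\|a\|.$$
So $\|z_t-v\|\le\|x-v\|+\lambda\|a\|$. In particular $\|S(t)z_t-z_t\|\to0$ as $t\downarrow0$.

For $u\in C$ put $\omega_u(t)=\sup_{s\le t}\|S(s)u-u\|$. For $0\le s\le t$, the contraction property gives
$$\|S(t)z_t-u\|-\omega_u(t)\le\|S(s)z_t-u\|\le\|z_t-u\|+\omega_u(t).$$
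Consequently, for each $u\in C$,

$$
\sup_{0\le s\le t}\big|\,\|S(s)z_t-u\|-g_t(u)\big|\longrightarrow0\qquad\text{as }t\downarrow0. \tag{10}
$$

Fix $\mu>0$ and $0<\eta\le1$, and put $q=J_\mu x$. Apply (2) with $v=q$, $a=(x-q)/\mu$ and $\varepsilon=\mu\eta$. Both $q$ and $q+\eta(x-q)$ lie in $C$, so (10) yields

$$
\frac\lambda t\big(\|S(t)z_t-q\|-g_t(q)\big)\le\frac\lambda\mu D_\eta g_t(q;x-q)+o(1). \tag{11}
$$

With $\theta=t/(t+\lambda)$, formula (6) gives $\|S(t)z_t-q\|=(1+t/\lambda)\,g_t(q+\theta(x-q))$. The left side of (11) therefore equals $g_t(q)+D_\theta g_t(q;x-q)$. By (7),
$$g_t(q)\le\frac\lambda\mu D_\eta g_t(q;x-q)+D_\eta g_t(q;q-x)+o(1).$$

Let $t_n\to0$, and let $g$ be any type of $(z_{t_n})$. Pass to the limit along the ultrafilter, and then let $\eta\downarrow0$. This gives (8), so $g(J_\lambda x)=0$ by Lemma 1. ∎

## §III. The convergence theorem

Let $A$ and $A_n$, $n\ge1$, be admissible. The objects attached to $A_n$ are denoted by $C_n$, $J_\lambda^n$ and $S_n(t)$. Consider the following properties.

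**(R)** For every $x\in C$ there are $x_n\in C_n$ such that $x_n\to x$ and $J_\lambda^nx_n\to J_\lambda x$ for all $\lambda>0$.

**(S)** For every $x\in C$ there are $x_n\in C_n$ such that $x_n\to x$ and $S_n(t)x_n\to S(t)x$ for all $t\ge0$.

Since the maps are contractions, either convergence then holds for every sequence $x_n\in C_n$ tending to $x$. For $m$-accretive operators, (R) is equivalent to $J_\lambda^nx\to J_\lambda x$ for all $x\in C$ and $\lambda>0$.

### III.1. Semigroups and resolvents

**Theorem 3.** *Let $A$ and $A_n$ be admissible operators in a Banach space $X$. Suppose that $C$ is convex and that every element of $C-C$ is regular; the latter is automatic if $X$ has property* (P). *Then* (R) *and* (S) *are equivalent. When they hold, the convergences are uniform for bounded $\lambda$ and bounded $t$.*

**Remarks.**

1) The implication (R) ⇒ (S) needs no geometric assumption and is classical; see Miyadera and Oharu [12], Brezis and Pazy [5], and the recent extension [11].

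The converse is due to Bénilan [2] and Brezis [4] in Hilbert spaces. For convex $C$, Kobayashi [9] proved it when $X^*$ is uniformly convex, and Reich [13] when $X$ is reflexive with a uniformly Gâteaux differentiable norm. The variants for semigroups of type $\omega$ [8] and for varying spaces [10] are not considered here.

2) The sets $C_n$ need not be convex, but convexity of $C$ cannot be omitted. Norm $\mathbb R^2$ by taking as unit ball the sum of $[-\frac12,\frac12]^2$ and the Euclidean disc of radius $\frac12$. This norm is smooth, and $\|(a,b)\|=|a|$ when $|b|\le|a|/2$.

Put $c(s)=(s,s^2/4)$ and $Ac(s)=\{s\}\times\mathbb R$ for $0\le s\le1$. Then $A$ is admissible, with $J_\lambda c(s)=c(s/(1+\lambda))$ and $S(t)c(s)=c(e^{-t}s)$. For the $m$-accretive operators $A_n(a,b)=(a,2b)$ we have $S_n(t)=S(t)$ on $C$. Yet $J_1^nc(1)=(\frac12,\frac1{12})$ and $J_1c(1)=(\frac12,\frac1{16})$.

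The proof of Theorem 3 has two parts. The first is the standard argument.

**Part A: (R) ⇒ (S), and uniformity.** Let $x\in C$, and take $x_n$ as in (R). Fix $\rho>0$, and put $u=J_\rho x$ and $u_n=J_\rho^nx_n$. Then $u_n\to u$, and the vectors $(x_n-u_n)/\rho\in A_nu_n$ are bounded.

By (R) and induction, $(J_{t/k}^n)^ku_n\to J_{t/k}^ku$ for every $k$. Hence $S_n(t)u_n\to S(t)u$ by (1). The maps $t\mapsto S_n(t)u_n$ and $\lambda\mapsto J_\lambda^nu_n$ are equi-Lipschitz, so they converge uniformly on bounded intervals.

Finally, $\lim_n\|x_n-u_n\|=\|x-J_\rho x\|$ tends to $0$ with $\rho$. The contraction property transfers both conclusions to $x_n$ and $x$.

**Part B: (S) ⇒ (R).** We need two lemmas, neither of which uses (5). The use of Baire's theorem in the first is taken from [4, Lemma 2].

**Lemma 2.** *Assume* (S), *and let $x_n\in C_n$ tend to $x\in C$. Then $S_n(t)x_n$ is bounded uniformly in $n$ on bounded time intervals, and $(J_\lambda^nx_n)_n$ is bounded for each $\lambda>0$.*

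**Proof of Lemma 2.** The continuous functions $\varphi_n(t)=\|S_n(t)x_n-x_n\|$ are pointwise bounded and satisfy
$$|\varphi_n(s+t)-\varphi_n(s)|\le\varphi_n(t).$$
By Baire's theorem they have a common bound $M$ on some interval $[t_0,t_0+\delta]$ with $\delta>0$. Hence $\varphi_n\le2M$ on $[0,\delta]$, and $\varphi_n\le2kM$ on $[0,k\delta]$. The assertion about resolvents follows from Theorem 1. ∎

**Lemma 3.** *Assume* (S). *Let $\lambda>0$, let $x_n\to x$ in $X$, and let $(y_n)$ be bounded with $x_n\in y_n+\lambda A_ny_n$. If $g$ is a type of $(y_n)$, then for all $z\in C$ and $t,\eta>0$,*

$$
\lambda\big(g(S(t)z)-g(z)\big)\le\int_0^t\Phi(S(s)z)\,ds,\qquad\Phi(u)=D_\eta g(u;u-x)-g(u). \tag{12}
$$

**Proof of Lemma 3.** Take $z_n\in C_n$ with $z_n\to z$. Put
$$g_n(u)=\|y_n-u\|,\qquad\Phi_n(u)=D_\eta g_n(u;u-x_n)-g_n(u).$$
Apply (2) to $A_n$ with $v=y_n$, $a=(x_n-y_n)/\lambda$ and $\varepsilon=\lambda\eta/(1+\eta)$. Since
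$$v+\varepsilon a-u=\frac{y_n-u-\eta(u-x_n)}{1+\eta},$$
the result is
$$\lambda\big(g_n(S_n(t)z_n)-g_n(z_n)\big)\le\int_0^t\Phi_n(S_n(s)z_n)\,ds.$$

The functions $\Phi_n$ are equi-Lipschitz and converge pointwise to $\Phi$ along $\mathcal U$. This convergence is therefore uniform on the compact set $\{S(s)z:0\le s\le t\}$. Moreover, $\int_0^t\|S_n(s)z_n-S(s)z\|\,ds\to0$ by Lemma 2 and dominated convergence. Taking the limit along $\mathcal U$ gives (12). ∎

**Proof of (S) ⇒ (R).** Fix $x\in C$ and $\lambda>0$, and take $x_n$ as in (S). The sequence $y_n=J_\lambda^nx_n$ is bounded by Lemma 2. Let $g$ be any of its types.

Fix $\mu,\eta>0$ and put $q=J_\mu x$. We apply (12) at the point $z_t=z_{\mu,t}$ of II.2. By (6) and (7),
$$\frac\lambda t\big(g(S(t)z_t)-g(z_t)\big)=\frac\lambda\mu D_{t/\mu}g(z_t;z_t-x)\ge-\frac\lambda\mu D_\eta g(z_t;x-z_t).$$
Theorem 2 gives $z_t\to q$ as $t\downarrow0$, and hence also $\sup_{s\le t}\|S(s)z_t-q\|\to0$. Dividing (12) by $t$ and letting $t\downarrow0$, we obtain
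$$-\frac\lambda\mu D_\eta g(q;x-q)\le D_\eta g(q;q-x)-g(q).$$
As $\eta\downarrow0$ this becomes (8). Lemma 1 gives $g(J_\lambda x)=0$. The type was arbitrary, so $J_\lambda^nx_n\to J_\lambda x$. ∎

### III.2. Necessity of property (P)

**Theorem 4.**

(a) *If $h\in X$ is not regular, there are admissible operators $A$ and $A_n$, with $D(A)=\mathbb Rh$, for which* (S) *holds and* (R) *fails. Consequently,* (S) ⇒ (R) *holds for all admissible operators in $X$ with $C$ convex if and only if $X$ has property* (P).

(b) *For every $\varepsilon>0$ there is a norm on $\ell^2$ for which this failure occurs with $m$-accretive $A$ and $A_n$. The norm is uniformly convex, is of class $C^\infty$ away from $0$, and lies between $|\cdot|_2$ and $(1+\varepsilon)|\cdot|_2$.*

**Remark.** The construction fills a jump of the operator with a curve instead of a segment. This idea comes from Crandall and Liggett's example [6] of a semigroup with several generators in the plane with the maximum norm.

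The characterization in (a) concerns admissible operators. Within the smaller class of $m$-accretive operators, the proof gives necessity when the planes $E_n$ below are ranges of norm-one linear projections. I do not claim it for that class in every space.

**Proof.** (a) Normalize $\|h\|=1$, and take $c,t_n,y_n$ as in (4), with $t_n\le\frac12$. Then $c\le1$, and $h,y_n$ are linearly independent. Set
$$E_n=\operatorname{span}\{h,y_n\},\qquad\delta_n=\sqrt{t_n},$$
$$\sigma_n(s)=\max\{-1,\min\{1,s/\delta_n\}\},\qquad\theta_n(s)=\operatorname{dist}(\sigma_n(s),\mathbb Z).$$
For $z=sh+ry_n\in E_n$ define

$$
A_nz=\sigma_n(s)h+c\,\theta_n(s)y_n+4\delta_nz. \tag{13}
$$

Define also $A(sh)=\operatorname{sign}(s)h$ for $s\ne0$, and $A0=[-1,1]h$. The operator $A$ is admissible, and
$$J_t(sh)=S(t)(sh)=\operatorname{sign}(s)(|s|-t)^+h.$$

*The operators $A_n$ are admissible.* Let $v=z-z'=sh+ry_n\ne0$, with $z,z'$ ordered so that $s\ge0$. Then
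$$A_nz-A_nz'=\sigma h+c\theta y_n+4\delta_nv,\qquad\text{where }|\theta|\le\sigma\le s/\delta_n.$$
Let $f$ be a unit functional norming $v$. For accretivity it suffices to show that $f(A_nz-A_nz')\ge0$.

Suppose first that $s\ge t_n|r|$. We claim that $f(h)\ge c$. If $r=0$, then $f(h)=1$. Otherwise $f(h)$ is a subgradient at $s$ of the convex function $\psi(\rho)=\|ry_n+\rho h\|$, so (4) gives
$$f(h)\ge\frac{\psi(t_n|r|)-\psi(0)}{t_n|r|}\ge c.$$
Hence $f(\sigma h+c\theta y_n)\ge c\sigma-c|\theta|\ge0$.

Suppose next that $s<t_n|r|$. Then $\|v\|\ge|r|/2$, and
$$\|\sigma h+c\theta y_n\|\le2s/\delta_n\le4\delta_n\|v\|=f(4\delta_nv).$$

Thus $A_n$ is accretive. Also $I+\lambda A_n$ maps $E_n$ onto itself: the equation for the $h$-coordinate is given by an increasing bijection of $\mathbb R$, and the remaining equation is linear in $r$.

*Property (S) holds.* Since $A_n$ is Lipschitz on $E_n$, the orbit $S_n(t)(s_0h)=s(t)h+r(t)y_n$ solves
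$$s'=-\sigma_n(s)-4\delta_ns,\qquad r'=-c\,\theta_n(s)-4\delta_nr,\qquad s(0)=s_0,\quad r(0)=0.$$
By symmetry, take $s_0\ge0$. Then $s$ is nonnegative and nonincreasing. While $s\ge\delta_n$ we have $-1-4\delta_ns_0\le s'\le-1$, and afterwards $s$ stays in $[0,\delta_n]$. So $s(t)\to(s_0-t)^+$ as $n\to\infty$.

Furthermore, $\theta_n(s)=0$ when $s\ge\delta_n$, and $0\le\theta_n(s)\le\sigma_n(s)\le-s'$ when $s\le\delta_n$. Therefore
$$|r(t)|\le c\int_0^\infty\theta_n(s(\xi))\,d\xi\le c\delta_n.$$
This proves (S).

*Property (R) fails.* Write $J_1^n(h/2)=s_nh+r_ny_n$. Then
$$(1+4\delta_n)s_n+\sigma_n(s_n)=\tfrac12,\qquad(1+4\delta_n)r_n=-c\,\theta_n(s_n).$$
The first equation gives $0<s_n<\delta_n/2$ and $\sigma_n(s_n)\to\frac12$. The second gives $r_n\to-c/2$. Thus $\|J_1^n(h/2)\|\to c/2$, whereas $J_1(h/2)=0$. Together with Theorem 3, this proves (a).

(b) Suppose that $P_n$ is a norm-one linear projection onto $E_n$. The operator $z\mapsto A_nz+\ker P_n$, with domain $E_n$, is accretive, as one sees by applying $P_n$. Its resolvent is $J_\lambda^nP_n$, which is defined on all of $X$. So it is $m$-accretive and has the same resolvents and semigroup on $E_n$ as $A_n$. The same extension applies to $A$, by the Hahn–Banach theorem.

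Now give $\ell^2$ the norm
$$\|x\|=|x|_2+\varepsilon|Kx|_2,\qquad Ke_k=e_k/k.$$
It satisfies the stated bounds, and it is $C^\infty$ away from $0$ because $K$ is injective.

To see that it is uniformly convex, let $\|u_n\|=\|v_n\|=1$ and $\|u_n+v_n\|\to2$. Then $|u_n|_2+|v_n|_2-|u_n+v_n|_2\to0$, so $u_n/|u_n|_2-v_n/|v_n|_2\to0$. Normalizing in $\|\cdot\|$ gives $u_n-v_n\to0$.

Finally, for each $t>0$,
$$\lim_{k\to\infty}\Big\|\frac{e_k}{\|e_k\|}\pm te_1\Big\|=\sqrt{1+t^2}+\varepsilon t>1+\varepsilon t.$$
Thus $e_1$ is not regular, and the vectors $y_n$ in (4) can be chosen among the $e_k/\|e_k\|$. The $E_n$ are then coordinate planes, and coordinate projections have norm one. ∎

### III.3. Semigroups and infinitesimal generators

Put
$$A^\circ x=\lim_{t\downarrow0}\frac{x-S(t)x}t$$
on the set $D(A^\circ)$ of points of $C$ where the norm limit exists, and define $A_n^\circ$ in the same way. Consider two further properties.

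**(G)** For every $x\in D(A^\circ)$ there are $[x_n,a_n]\in A_n$ such that $x_n\to x$ and $a_n\to A^\circ x$.

**(G°)** For every $x\in D(A^\circ)$ there are $x_n\in D(A_n^\circ)$ such that $x_n\to x$ and $A_n^\circ x_n\to A^\circ x$.

**Theorem 5.** *Let $A$ and $A_n$ be $m$-accretive in a Banach space $X$. Then* (S) *implies* (G). *If $X$ has the Radon–Nikodym property,* (S) *and* (G) *are equivalent. If $X$ is uniformly convex, they are also equivalent to* (G°).

**Remark.** In a Hilbert space, $C$ is convex and $A^\circ$ is the minimal section of $A$. So Theorems 3 and 5 contain all of [4, Theorem 11]. In the space of Theorem 4(b), semigroups and infinitesimal generators can both converge while the resolvents do not. Part B below uses the doubling of the time variable from Bénilan's uniqueness proof [3].

**Part A: (S) ⇒ (G).** Let $p\in D(A^\circ)$, and put $x=p+A^\circ p$ and $y_n=J_1^nx$. Take $p_n\in C_n$ with $p_n\to p$. Since $\|y_n-J_1^np_n\|\le\|x-p_n\|$, Lemma 2 shows that $(y_n)$ is bounded.

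Let $g$ be any type of $(y_n)$, and apply Lemma 3 with $\lambda=1$, $x_n=x$ and $z=p$. We have $S(t)p=p+t(p-x)+o(t)$. Dividing (12) by $t$ and letting $t\downarrow0$ gives
$$g'(p;p-x)\le D_\eta g(p;p-x)-g(p).$$
Letting $\eta\downarrow0$ gives $g(p)=0$. Hence $[y_n,x-y_n]\in A_n$ converges to $[p,A^\circ p]$.

**Part B: (G) ⇒ (S) under the Radon–Nikodym property.** Lipschitz curves in $X$ are now differentiable almost everywhere. Applied to orbits starting in $D(A)$, this shows that $D(A^\circ)$ is dense in $C$. By (G), $\operatorname{dist}(x,C_n)\to0$ for every $x\in C$. By the contraction property, it therefore suffices to prove convergence of the orbits for $x\in D(A^\circ)$.

Take $[x_n,a_n]$ as in (G). The curves $u_n(t)=S_n(t)x_n$ are equi-Lipschitz. The curve $u(t)=S(t)x$ is $\|A^\circ x\|$-Lipschitz, because $\|u(s+t)-u(s)\|\le k\|u(t/k)-x\|$ for every $k$.

Fix a free ultrafilter, let $g_t$ be the corresponding type of $(u_n(t))_n$, and put $H(t,s)=g_t(u(s))$. Then $H$ is Lipschitz and $H(0,0)=0$.

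Let $s>0$ be a point where $u$ is differentiable. By (G), the pair $[u(s),-u'(s)]$ is a limit of elements of $A_n$. Insert these elements in (2) for $A_n$, with $z=u_n(t)$. The integrands are equi-Lipschitz, so we can pass to the limit along the ultrafilter:
$$H(t+r,s)-H(t,s)\le\int_t^{t+r}D_\varepsilon g_\xi\big(u(s);-u'(s)\big)\,d\xi.$$
If $H$ is differentiable at $(t,s)$, divide by $r$, let $r\downarrow0$, and then let $\varepsilon\downarrow0$. This gives
$$\partial_tH(t,s)\le g_t'\big(u(s);-u'(s)\big)=-\partial_sH(t,s).$$

By Rademacher's theorem, $\partial_tH+\partial_sH\le0$ almost everywhere. By Fubini's theorem and continuity, $H$ is nonincreasing in the direction $(1,1)$. Thus $H(t,t)=0$ for all $t$. The ultrafilter was arbitrary, so $u_n(t)\to u(t)$.

**Part C: the uniformly convex case.** The space is reflexive, so (S) and (G) are equivalent by Parts A and B. An $m$-accretive operator has closed graph, so Part A applied to a constant sequence gives $A_n^\circ\subset A_n$. Hence (G°) implies (G).

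Conversely, assume (G) and (S). Let $x\in D(A^\circ)$ and $w=A^\circ x$, take $[x_n,a_n]$ as in (G), and put $u_n(t)=S_n(t)x_n$. By (S) and a diagonal argument, there are $t_n>0$ tending to $0$ such that
$$w_n:=\frac{x_n-u_n(t_n)}{t_n}=\frac1{t_n}\int_0^{t_n}A_n^\circ u_n(s)\,ds\longrightarrow w.$$

Choose a unit functional $f$ with $f(w)=\|w\|$. There is a point $s_n\in(0,t_n)$ where $u_n$ is differentiable and where $b_n=A_n^\circ u_n(s_n)$ satisfies $f(b_n)\ge f(w_n)$. Then
$$\liminf_n f(b_n)\ge\|w\|,\qquad\|b_n\|\le\|a_n\|\to\|w\|.$$
Uniform convexity gives $b_n\to w$. Since $\|u_n(s_n)-x_n\|\le t_n\|a_n\|\to0$, the points $u_n(s_n)$ satisfy (G°). ∎
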